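\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\DeclareMathOperator*{\minimize}{minimize}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\num}{num}
\DeclareMathOperator{\diag}{diag}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\ZC}{\mathcal{Z}_{\mathbb{C}}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\jj}{\mathrm{j}}
\newcommand{\hf}{{(i+\frac12)}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{\textbf{The Exact Relaxation Range of Forward-Backward Splitting with an Affine Operator}}
\author{Claude}
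\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Condat, Kitahara, Contreras, and Hirabayashi showed that forward-backward splitting can be relaxed up to $2$ if its forward operator is affine, with a self-adjoint positive linear part $Q$, and the stepsize satisfies $\gamma\|Q\|\le1$. We show that this is the limit case of an exact criterion, valid for every bounded linear operator $Q$ and every stepsize. The algorithm converges with relaxation up to $\delta$, whatever the backward operator, if the numerical range of $\gamma Q$ lies in the ellipse with major axis $[0,2/\delta]$ and a focus at $1$. Otherwise, it diverges for a linear backward operator acting on two copies of the space. Cocoercivity is not needed, and the criterion extends to nonsymmetric preconditioners. For quadratic smooth terms, we obtain the optimal bound $\min\{2,2/(\gamma\|Q\|)\}$ for the proximal gradient algorithm and the exact overrelaxation range of the Loris--Verhoeven algorithm. We also answer in the negative a question of the same authors on the relaxation of the PDFP algorithm.
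\end{abstract}

\tableofcontents

\section{Introduction}

Regularized least-squares problems, affine variational inequalities, and many primal-dual optimality systems are monotone inclusions of the form
\begin{equation}\label{eq:prob}
0\in Mz+Cz,\qquad Cz=Qz+c,
\end{equation}
where $M$ is maximally monotone and $Q$ is a bounded linear operator on a real Hilbert space. The forward-backward algorithm solves them by computing $z^\hf=J_{\gamma M}(z^{(i)}-\gamma Cz^{(i)})$ and then the \emph{relaxed} point $z^{(i+1)}=z^{(i)}+\rho^{(i)}(z^\hf-z^{(i)})$. Values $\rho^{(i)}>1$ cost almost nothing and often save iterations. So, one would like to know the largest $\delta$ such that the whole interval $(0,\delta)$ is available.

For any $\xi$-cocoercive operator $C$, affine or not, one can take $\delta=2-\gamma/(2\xi)$. This is classical for $\gamma<2\xi$ \cite{bau17} and has been extended to $\gamma<4\xi$ \cite{lat17,gis21,ara22}. The central observation of Condat, Kitahara, Contreras, and Hirabayashi \cite{con23} is that affine operators allow more: if $Q$ is self-adjoint and positive, with norm $\beta$, and $\gamma\beta\le1$, one can take $\delta=2$ \cite[Theorem 3.6]{con23}. They prove the same for several primal-dual algorithms with a quadratic smooth term. To our knowledge, these remain the best published bounds for an arbitrary $M$. Together, they give a value of $\delta$ that jumps from $2$ to $3/2$ at $\gamma\beta=1$ and vanishes at $\gamma\beta=4$. They draw no benefit from the linearity of a nonsymmetric $Q$, and they do not apply if $Q$ is not cocoercive. Yet nonsymmetric operators are common, for instance in tomography with a mismatched adjoint, where the proximal gradient algorithm has been analyzed through cocoercivity \cite{cho21,com21}.

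In this paper, we determine $\delta$ for every $Q$ and every $\gamma$. The condition for relaxation up to $\delta$ is that the \emph{numerical range} of $\gamma Q$ lie in the filled ellipse
\begin{equation}\label{eq:ell}
E_\delta=\big\{a+\jj y\in\mathbb{C}\ :\ 0\le a\le 2/\delta,\ \ y^2\le(2-\delta)\,a\,(2-\delta a)\big\},
\end{equation}
where $\jj$ is the imaginary unit. This condition is sufficient for every $M$, and it is necessary if $M$ is allowed to couple two copies of the space. Since $E_2$ is the segment $[0,1]$, the assumptions of Condat et al.\ are exactly the case $\delta=2$. For a self-adjoint positive $Q$, the optimal value is $\delta=\min\{2,2/(\gamma\beta)\}$, for every $\gamma>0$. The criterion also covers operators that are not cocoercive.

The proof produces a metric, depending on $\gamma Q$ and $\delta$ but not on $M$, in which the iteration relaxed by $\delta$ is nonexpansive. The underlying idea, that a frequency inequality yields a quadratic Lyapunov function, comes from the Kalman--Yakubovich--Popov lemma and dissipativity theory \cite{wil72,ran96}. Such tools were brought to the analysis of algorithms in \cite{les16}. For $\delta=1$, the existence of the metric amounts to Ando's characterization of operators with numerical radius at most one \cite{and73}. The numerical range is also a familiar source of sufficient conditions for \emph{linear} iterations; see \cite{eie93} and the recent work \cite{xie26}. Our contribution is to show that it characterizes the relaxation range of the nonlinear iteration.

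We then turn to primal-dual algorithms. For the Loris--Verhoeven algorithm without relaxation, Li and Yan \cite{li21}, following He, Ma, and Yuan \cite{he20}, enlarged the usual bound on the product of the stepsizes by the optimal factor $4/3$. When the smooth term is quadratic, we find the exact region of stepsizes and overrelaxation parameters. It joins their range, at $\delta=1$, to that of \cite[Theorem 4.3]{con23}, at $\delta=2$.

Section~\ref{sec:pre} contains the notation and two lemmas. The main result, Theorem~\ref{thm:main}, is proved in Section~\ref{sec:fb} for a general preconditioner. Section~\ref{sec:lv} deals with the Loris--Verhoeven algorithm and with the question on the PDFP algorithm left open in \cite{con23}. Section~\ref{sec:cv} gives an application to the Condat--V\~u algorithm.

\section{Quadratic Forms and Fixed-Point Algorithms}\label{sec:pre}

We follow the notation of \cite{con23} and use basic facts on monotone operators from \cite{bau17}. Throughout, $\Z$, $\X$, $\U$ are real Hilbert spaces and linear operators are bounded. If $W$ is self-adjoint and positive, that is, $\ip{Wz}{z}\ge0$ for every $z$, we denote by $\|z\|_W=\ip{Wz}{z}^{1/2}$ the associated seminorm.

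\subsection{Notions of operator theory}

The \textbf{complexification} of $\Z$ is $\ZC=\Z+\jj\Z$, with its Hermitian inner product, which is linear in the first argument. Endowed with $\re\ip{\cdot}{\cdot}$, it is the real Hilbert space $\Z\times\Z$. A linear operator $Q$ on $\Z$ acts on $\ZC$ componentwise, and its \textbf{numerical range} is
\[
\num(Q)=\{\ip{Qz}{z}\ :\ z\in\ZC,\ \|z\|=1\}.
\]
A real quadratic form $\Phi$ is extended to a Hermitian form by $\Phi(w+\jj w')=\Phi(w)+\Phi(w')$.

The following lemma is a version of the Kalman--Yakubovich--Popov lemma. We prove it by the ``required supply'' construction of Willems \cite{wil72}, which works in any dimension.

\begin{lemma}[existence of a metric]\label{lem:kyp}
Let $\Phi$ be a continuous quadratic form on $\Z\times\Z$ such that $\Phi(z,\zeta z)\ge0$ for every $z\in\ZC$ and $\zeta\in\mathbb{C}$ with $|\zeta|=1$. Then there is a self-adjoint linear operator $W$ on $\Z$ such that
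\[
\ip{Wn}{n}-\ip{Wx}{x}\le\Phi(x,n)\qquad\text{for every }(x,n)\in\Z^2.
\]
\end{lemma}

\begin{proof}
Let $\mathcal S$ be the space of finitely supported sequences $\mathbf x=(x_k)_{k\in\mathbb Z}$ in $\Z$ with $x_k=0$ for $k>0$. Set $\hat x(\zeta)=\sum_k\zeta^{-k}x_k$. By Parseval's identity,
\[
G(\mathbf x):=\sum_{k\in\mathbb Z}\Phi(x_k,x_{k+1})=\frac1{2\pi}\int_0^{2\pi}\Phi\big(\hat x(e^{\jj t}),e^{\jj t}\hat x(e^{\jj t})\big)\,\mathrm dt\ge0 .
\]
Thus, $G$ defines a semi-inner product on $\mathcal S$. The number $G_0(v)=\inf\{G(\mathbf x):\mathbf x\in\mathcal S,\ x_0=v\}$ is the squared distance from the sequence whose only nonzero term is $x_0=v$ to the subspace $\{x_0=0\}$. In the Hilbert completion of $\mathcal S$, it is the squared norm of an orthogonal projection of a vector that depends linearly on $v$. So, $G_0$ is a quadratic form, and it is continuous because $0\le G_0(v)\le\Phi(0,v)+\Phi(v,0)$. Hence, there is a self-adjoint $W$ with
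\[
\ip{Wv}{v}=G_0(v)-\Phi(v,0)=\inf\Big\{\sum_{k<0}\Phi(x_k,x_{k+1})\ :\ \mathbf x\in\mathcal S,\ x_0=v\Big\}.
\]
Given a sequence ending with $x_0=x$, append $n$ to it and shift the indices by one. This gives a sequence ending with $n$ and increases the last sum by $\Phi(x,n)$. The inequality follows by taking the infimum.
\end{proof}

\subsection{Fixed-point algorithms in a degenerate metric}

Given $\delta>0$, we call $(\rho^{(i)})_{i\in\mathbb N}$ \textbf{$\delta$-admissible} if it lies in $[0,\delta]$ and $\sum_i\rho^{(i)}(\delta-\rho^{(i)})=+\infty$. Every constant in $(0,\delta)$ qualifies. All our algorithms have the form
\begin{equation}\label{eq:km}
\left\lfloor\begin{array}{l}
z^\hf=Tz^{(i)}\\
z^{(i+1)}=z^{(i)}+\rho^{(i)}(z^\hf-z^{(i)}).
\end{array}\right.
\end{equation}
Our metrics may be singular, so we need a Krasnosel'ski\u{\i}--Mann theorem for seminorms. The argument is close to the one used by Bredies et al.\ \cite{bre22} for degenerate proximal point algorithms, which correspond to $W=B$ and $\delta=2$ below.

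\begin{lemma}[algorithm \eqref{eq:km}]\label{lem:km}
Let $A$ be a maximally monotone operator on $\Z$ with a zero $z^\star$, let $B$ be a linear operator on $\Z$, and let $T:\Z\to\Z$ fix every zero of $A$ and satisfy $B(z-Tz)\in A(Tz)$ for every $z$. Let $\delta\in(0,2]$. Suppose that, for some self-adjoint positive $W$, some $\ell_1,\ell_2\ge0$, and every $(z,z')\in\Z^2$,
\begin{itemize}
\item[\rm(a)] $\|Nz-Nz'\|_W\le\|z-z'\|_W$, where $N=\Id+\delta(T-\Id)$;
\item[\rm(b)] $\|Bz\|\le\ell_1\|z\|_W$ and $\|Tz-Tz'\|\le\ell_2\|z-z'\|_W$.
\end{itemize}
Then, for every $z^{(0)}$ and every $\delta$-admissible $(\rho^{(i)})_{i\in\mathbb N}$, the sequence $(z^\hf)_{i\in\mathbb N}$ converges weakly to a zero of $A$, and
\begin{equation}\label{eq:rate0}
\dist(0,Az^\hf)^2\,\sum_{k=0}^i\rho^{(k)}(\delta-\rho^{(k)})\le\ell_1^2\|z^{(0)}-z^\star\|_W^2 .
\end{equation}
If $\sup_i\rho^{(i)}<2$ or $B$ is invertible, $(z^{(i)})_{i\in\mathbb N}$ converges weakly to the same point.
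\end{lemma}

\begin{proof}
Set $d^{(i)}=Tz^{(i)}-z^{(i)}$. The point $z^{(i+1)}$ is the convex combination of $z^{(i)}$ and $Nz^{(i)}$ with weight $\rho^{(i)}/\delta$ on the latter. So, by (a), every zero $\bar z$ of $A$ satisfies
\begin{equation}\label{eq:fejer}
\|z^{(i+1)}-\bar z\|_W^2\le\|z^{(i)}-\bar z\|_W^2-\rho^{(i)}(\delta-\rho^{(i)})\|d^{(i)}\|_W^2 .
\end{equation}
Also, $\delta d^{(i+1)}=Nz^{(i+1)}-Nz^{(i)}+(\delta-\rho^{(i)})d^{(i)}$, so that $\|d^{(i+1)}\|_W\le\|d^{(i)}\|_W$. Summing \eqref{eq:fejer} gives
\[
\|d^{(i)}\|_W^2\sum_{k=0}^i\rho^{(k)}(\delta-\rho^{(k)})\le\|z^{(0)}-z^\star\|_W^2 .
\]
Hence, $\|d^{(i)}\|_W\to0$ and $Bd^{(i)}\to0$. Since $-Bd^{(i)}\in Az^\hf$, we obtain \eqref{eq:rate0}.

By (b) and \eqref{eq:fejer}, $(z^\hf)_{i\in\mathbb N}$ is bounded. Its weak sequential cluster points are zeros of $A$, since the graph of $A$ is sequentially weak-strong closed. Let $\bar z$ and $\tilde z$ be two of them. By \eqref{eq:fejer} and $\|d^{(i)}\|_W\to0$, both $\|z^\hf-\bar z\|_W$ and $\|z^\hf-\tilde z\|_W$ converge. So does $\ip{z^\hf}{W(\bar z-\tilde z)}$, whence $\|\bar z-\tilde z\|_W=0$. By (b), $\bar z=T\bar z=T\tilde z=\tilde z$. This proves weak convergence.

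For the last claim, it suffices to show that $d^{(i)}\to0$. This is clear if $B$ is invertible. If $\sup_i\rho^{(i)}<2$, there is $\varepsilon>0$ with $|1-\rho^{(i)}|\le1-\varepsilon\rho^{(i)}$ for every $i$. From $d^{(i+1)}=(1-\rho^{(i)})d^{(i)}+Tz^{(i+1)}-Tz^{(i)}$, we get
\[
\|d^{(i+1)}\|\le(1-\varepsilon\rho^{(i)})\|d^{(i)}\|+\rho^{(i)}\ell_2\|d^{(i)}\|_W .
\]
As $\sum_i\rho^{(i)}=+\infty$, this implies $\limsup_i\|d^{(i)}\|\le(\ell_2/\varepsilon)\lim_i\|d^{(i)}\|_W=0$.
\end{proof}

\section{The Forward-Backward Algorithm}\label{sec:fb}

We consider the problem \eqref{eq:prob} in $\Z$. Let $P$ be a linear operator on $\Z$, not necessarily self-adjoint, such that $\ip{Pz}{z}\ge\alpha\|z\|^2$ for some $\alpha>0$ and every $z$. Then $(M+P)^{-1}$ is defined everywhere, single-valued, and $(1/\alpha)$-Lipschitz continuous. The algorithm is:
\begin{align}
&\,\mbox{\textbf{Preconditioned forward-backward iteration for \eqref{eq:prob}}: for }i=0,1,\ldots,\notag\\[-1mm]
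&\left\lfloor\begin{array}{l}
z^\hf=(M+P)^{-1}(Pz^{(i)}-Cz^{(i)})\\
z^{(i+1)}=z^{(i)}+\rho^{(i)}(z^\hf-z^{(i)}).
\end{array}\right.\label{eq:fb}
\end{align}
With $B=P-Q$, its first step reads $0\in(M+C)z^\hf+B(z^\hf-z^{(i)})$. When $B$ is self-adjoint and positive, this is a proximal point step in the metric $B$, as observed in \cite{con23}. We allow $B$ to be indefinite and nonsymmetric, provided that the defect is paid for by the monotonicity of $Q$:
\begin{equation}\label{eq:crit}
\forall z\in\ZC,\qquad \re\ip{Qz}{z}\ge0\quad\text{and}\quad|\ip{Bz}{z}|-\re\ip{Bz}{z}\le(2-\delta)\re\ip{Qz}{z}.
\end{equation}

\begin{theorem}[preconditioned forward-backward algorithm \eqref{eq:fb}, affine case]\label{thm:main}
Let $\delta\in(0,2]$.
\begin{itemize}
\item[\rm(i)] Suppose that \eqref{eq:crit} holds. Let $M$ be maximally monotone and $c\in\Z$ be such that \eqref{eq:prob} has a solution $z^\star$. Then, for every $z^{(0)}\in\Z$ and every $\delta$-admissible $(\rho^{(i)})_{i\in\mathbb N}$, the sequence $(z^\hf)_{i\in\mathbb N}$ converges weakly to a solution of \eqref{eq:prob}, and
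\begin{equation}\label{eq:rate}
\dist\big(0,(M+C)z^\hf\big)^2\,\sum_{k=0}^i\rho^{(k)}(\delta-\rho^{(k)})\le\frac{4\|P\|^2}{\delta^2}\|z^{(0)}-z^\star\|^2 .
\end{equation}
If $\sup_i\rho^{(i)}<2$, which is automatic for $\delta<2$, or if $B$ is invertible, $(z^{(i)})_{i\in\mathbb N}$ converges weakly to the same solution.
\item[\rm(ii)] Suppose that \eqref{eq:crit} fails. Let $P$ and $Q$ act componentwise on $\Z\times\Z$, and let $c=0$. Then there exist a monotone linear operator $M$ on $\Z\times\Z$, a constant relaxation parameter $\rho\in(0,\delta)$, and an initial point, such that $\|z^{(i)}\|$ and $\|z^\hf\|$ tend to $+\infty$ geometrically.
\end{itemize}
\end{theorem}

\begin{proof}
(i) We first show that there is a self-adjoint positive $W$ such that
\begin{equation}\label{eq:key}
\|x+\delta(y-x)\|_W^2-\|x\|_W^2\le\ip{Py-Bx}{y}\qquad\text{for every }(x,y)\in\Z^2 .
\end{equation}
If $\delta=2$, \eqref{eq:crit} implies that $\ip{Bz}{z}$ is real and nonnegative on $\ZC$, so $B$ is self-adjoint and positive. With $W=B/4$, the left-hand side of \eqref{eq:key} is $\ip{By-Bx}{y}$, and \eqref{eq:key} follows from $\ip{Qy}{y}\ge0$.

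If $\delta<2$, set $\theta=1-\delta\in(-1,1)$ and define
\[
\Phi(x,n)=\ip{Py-Bx}{y},\qquad\text{where } y=(n-\theta x)/\delta .
\]
Let $z\in\ZC$ and $|\zeta|=1$. Set $a=\re\ip{Qz}{z}$, $b=\ip{Bz}{z}$, and $\lambda=(\zeta-\theta)/\delta\neq0$. Then
\[
\Phi(z,\zeta z)=\re\ip{\lambda Pz-Bz}{\lambda z}=|\lambda|^2\big(a+\re b-\re(b/\lambda)\big).
\]
We have $1/\lambda=(\theta+\omega)/(1+\theta)$, where $\omega=(1-\theta\zeta)/(\zeta-\theta)$ has modulus one. Since $1+\theta=2-\delta$, \eqref{eq:crit} yields
\[
\re(b/\lambda)\le\frac{\theta\re b+|b|}{1+\theta}\le a+\re b .
\]
So, Lemma~\ref{lem:kyp} applies and gives a self-adjoint $W$ satisfying \eqref{eq:key}, with $\|v\|_W^2$ read as $\ip{Wv}{v}$. Taking $y=0$ gives $(1-\theta^2)\ip{Wx}{x}\ge0$, so $W$ is positive.

In both cases, taking $x=0$, and then $y=Bx/(2\|P\|)$, in \eqref{eq:key} gives
\begin{equation}\label{eq:bounds}
\delta^2\|y\|_W^2\le\|P\|\,\|y\|^2\qquad\text{and}\qquad\|Bx\|^2\le4\|P\|\,\|x\|_W^2 .
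\end{equation}

We now apply Lemma~\ref{lem:km} with $Tz=(M+P)^{-1}(Bz-c)$ and $A=M+C$, which is maximally monotone since $Q$ is monotone. The operator $T$ fixes the zeros of $A$, and $B(z-Tz)\in A(Tz)$. Given $z$ and $z'$, set $x=z-z'$ and $y=Tz-Tz'$. Since $Bz-c-PTz\in M(Tz)$, and likewise for $z'$, the monotonicity of $M$ gives $\ip{Py-Bx}{y}\le0$. So, (a) follows from \eqref{eq:key}. By \eqref{eq:bounds}, (b) holds with $\ell_1=2\|P\|^{1/2}$ and $\ell_2=\ell_1/\alpha$, and \eqref{eq:rate0} implies \eqref{eq:rate}.

\smallskip
(ii) We identify $\Z\times\Z$ with $\ZC$. Let $z$ be a unit vector violating \eqref{eq:crit} and define $a$ and $b$ as above. There is $\rho\in(0,\delta)$ with $|b|-\re b>(2-\rho)a$: any $\rho$ works if $a<0$, and any $\rho$ close enough to $\delta$ works otherwise. With $\theta=1-\rho\in(-1,1)$, this reads $(\theta\re b+|b|)/(1+\theta)>a+\re b$. Hence, we can choose $\omega\neq-\theta$ with $|\omega|<1$, such that $\mu=(\theta+\omega)/(1+\theta)$ satisfies
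\[
\re(\mu b)>a+\re b=\re\ip{Pz}{z}.
\]
Set $m=\mu Bz-Pz$, so that $\re\ip{m}{z}>0$, and $m_\perp=m-\ip{m}{z}z$. The complex-linear operator
\[
M:v\mapsto\ip{v}{z}\,m-\ip{v}{m_\perp}\,z
\]
satisfies $Mz=m$ and $\re\ip{Mv}{v}=|\ip{v}{z}|^2\re\ip{m}{z}\ge0$, so it is monotone. Moreover, $(M+P)z=\mu Bz$; that is, $z$ is an eigenvector of $T=(M+P)^{-1}B$ with eigenvalue $1/\mu$. Starting from $z^{(0)}=z$, we obtain $z^{(i)}=\zeta^iz$ and $z^\hf=\zeta^iz/\mu$, where
\[
\zeta=\theta+\frac{1-\theta}{\mu}=\frac{1+\theta\omega}{\theta+\omega}.
\]
Finally, $|\zeta|>1$, because $|1+\theta\omega|^2-|\theta+\omega|^2=(1-\theta^2)(1-|\omega|^2)>0$.
\end{proof}

By the triangle inequality, \eqref{eq:crit} is preserved when $P$ and $Q$ act on two copies of $\Z$. Thus, \eqref{eq:crit} is \emph{equivalent} to convergence on $\Z\times\Z$ for all solvable problems and all $\delta$-admissible sequences. Duplicating the space changes no norm, spectrum, numerical range, or cocoercivity constant, so no condition expressed with these quantities can improve on \eqref{eq:crit}. Weaker conditions may suffice for a restricted class of operators $M$, as in matrix splitting methods for symmetric complementarity problems \cite{luo91}.

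\subsection{The case of a scalar stepsize}

For $P=\Id/\gamma$, \eqref{eq:fb} is the usual iteration, with $z^\hf=J_{\gamma M}(z^{(i)}-\gamma Cz^{(i)})$. For a unit vector $z$ and $q=\gamma\ip{Qz}{z}$, the condition \eqref{eq:crit} becomes $\re q\ge0$ and $|1-q|\le1+(1-\delta)\re q$. By squaring, this is the same as $q\in E_\delta$, with $E_\delta$ defined in \eqref{eq:ell}. This ellipse has major axis $[0,2/\delta]$ and foci $1$ and $2/\delta-1$. We have proved:

\begin{theorem}[forward-backward algorithm, affine case]\label{thm:ell}
Let $\gamma>0$, $P=\Id/\gamma$, and $\delta\in(0,2]$. If $\num(\gamma Q)\subset E_\delta$, the conclusions of Theorem~\ref{thm:main}{\rm(i)} hold. Otherwise, the conclusion of Theorem~\ref{thm:main}{\rm(ii)} holds.
\end{theorem}

Both previous bounds are particular cases. First, $\num(\gamma Q)\subset E_2=[0,1]$ if and only if $Q$ is self-adjoint and positive with $\gamma\|Q\|\le1$. So, the assumptions of \cite[Theorem 3.6]{con23} are necessary for $\delta=2$. Second, if $Q$ is $\xi$-cocoercive and $t=\gamma/\xi<4$, every $a+\jj y\in\num(\gamma Q)$ satisfies $y^2\le a(t-a)$. This disk is contained in $E_\delta$ for $\delta=2-t/2$, since $(2-\delta)(2-\delta a)=t-\delta(2-\delta)a\ge t-a$ for $a\geq 0$.

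For an example covered by neither bound, consider
\[
Q=\begin{pmatrix}1&1/4\\-1/4&0\end{pmatrix}.
\]
This matrix is not cocoercive, since $e=(0,1)$ satisfies $\ip{Qe}{e}=0$ and $Qe\ne0$. Its numerical range is $\{a+\jj y:y^2\le a(1-a)/4\}$. The inclusion $\num(\gamma Q)\subset E_\delta$ amounts to $\gamma(1-a)/4\le(2-\delta)(2-\delta\gamma a)$ on $[0,1]$, that is, to $\delta\le\min\{2/\gamma,\,2-\gamma/8\}$. With $\gamma=1$, the algorithm converges for every $M$ and every constant $\rho\in(0,15/8)$, as soon as a solution exists.

The last assumption in Theorem~\ref{thm:main}(i) cannot be removed. Take $\Z=\mathbb R^2$, $\gamma=1$, $Q=\diag(0,1)$, $c=0$, and $\varphi(t)=(2t^5,t^3)$ for $|t|\le1/4$. Since $\|\varphi'\|^2\le\varphi_1'$, the Cauchy--Schwarz inequality shows that $(t,0)\mapsto\varphi(t)$ is firmly nonexpansive. So, it is the restriction of the resolvent of a maximally monotone $M$, and $0$ solves \eqref{eq:prob}. A step with $\rho=2$ maps $(t,v)$ to $(-t+4t^5,-v+2t^3)$. Along such steps, starting from $0<|t|\le1/4$, the numbers $t^{(i)}$ alternate in sign and $|t^{(i+1)}|^{-4}-|t^{(i)}|^{-4}\to16$. Hence, $\sum_i|t^{(i)}|^3=+\infty$ and $|v^{(i)}|\to+\infty$. A step with $\rho=1/2$ preserves $0<|t|\le1/4$. By separating long enough runs of the former steps with single steps of the latter, we obtain a $2$-admissible sequence for which $(z^{(i)})_{i\in\mathbb N}$ is unbounded. Thus, in the corner case $\gamma\|Q\|=1$ and $\sup_i\rho^{(i)}=2$, \cite[Theorem 3.6]{con23} must be read as a statement on $z^\hf$.

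\subsection{Applications to convex optimization}

From now on, unless stated otherwise, $h:x\in\X\mapsto\frac12\ip{Qx}{x}+\ip{c}{x}$, where $Q$ is self-adjoint and positive, with $\beta=\|Q\|>0$. Let $f\in\Gamma_0(\X)$ be such that $f+h$ has a minimizer. The algorithm becomes:
\begin{align}
&\,\mbox{\textbf{Proximal gradient iteration for }$f+h$: for }i=0,1,\ldots,\notag\\[-1mm]
&\left\lfloor\begin{array}{l}
x^\hf=\prox_{\gamma f}\big(x^{(i)}-\gamma\nabla h(x^{(i)})\big)\\
x^{(i+1)}=x^{(i)}+\rho^{(i)}(x^\hf-x^{(i)}).
\end{array}\right.\label{eq:pg}
\end{align}

\begin{theorem}[proximal gradient algorithm \eqref{eq:pg}, quadratic case]\label{thm:pg}
Let $\gamma>0$ be arbitrary and set $\delta=\min\{2,2/(\gamma\beta)\}$. For every $x^{(0)}\in\X$ and every $\delta$-admissible $(\rho^{(i)})_{i\in\mathbb N}$, the sequence $(x^\hf)_{i\in\mathbb N}$ converges weakly to a minimizer of $f+h$. So does $(x^{(i)})_{i\in\mathbb N}$ if $\gamma\beta\neq1$ or $\sup_i\rho^{(i)}<2$. For every $Q$ and $\gamma$, this value of $\delta$ is the largest possible.
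\end{theorem}

\begin{proof}
We have $\num(\gamma Q)\subset[0,\gamma\beta]\subset E_\delta$, so Theorem~\ref{thm:ell} applies. Note that $B$ is invertible if $\gamma\beta<1$, and that $\delta<2$ if $\gamma\beta>1$. Now, let $c=0$ and let $\rho>\delta$ be constant. If $\rho>2$, the choice $f=\imath_{\{0\}}$ gives $x^{(i)}=(1-\rho)^ix^{(0)}$. If $\rho\gamma\beta>2$, the choice $f=0$ gives $x^{(i)}=(\Id-\rho\gamma Q)^ix^{(0)}$, which is unbounded for some $x^{(0)}$, by the uniform boundedness principle.
\end{proof}

For $\gamma\beta>1$, the gain over $2-\gamma\beta/2$ is $(2-\gamma\beta)^2/(2\gamma\beta)$. In particular, the relaxation range has no jump at $\gamma\beta=1$ and is never empty.

\section{The Loris--Verhoeven Algorithm}\label{sec:lv}

Let $g\in\Gamma_0(\U)$ and let $L:\X\to\U$ be a linear operator. We consider the primal and dual problems
\begin{equation}\label{eq:lvp}
\minimize_{x\in\X}\ g(Lx)+h(x),\qquad\qquad\minimize_{u\in\U}\ g^*(u)+h^*(-L^*u).
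\end{equation}
We assume that there is a \emph{primal-dual solution}, that is, a pair $(x,u)$ with $u\in\partial g(Lx)$ and $\nabla h(x)+L^*u=0$. Given $\tau>0$ and $\sigma>0$, the relaxed form of the algorithm of \cite{lor11}, also known as PAPC, is:
\begin{align}
&\,\mbox{\textbf{Loris--Verhoeven iteration for \eqref{eq:lvp}}: for }i=0,1,\ldots,\notag\\[-1mm]
&\left\lfloor\begin{array}{l}
u^\hf=\prox_{\sigma g^*}\big(u^{(i)}+\sigma L(x^{(i)}-\tau\nabla h(x^{(i)})-\tau L^*u^{(i)})\big)\\
x^\hf=x^{(i)}-\tau\nabla h(x^{(i)})-\tau L^*u^\hf\\
z^{(i+1)}=z^{(i)}+\rho^{(i)}(z^\hf-z^{(i)}),
\end{array}\right.\label{eq:lv}
\end{align}
where $z=(x,u)$. Set $\kappa=\sigma\tau\|L\|^2$. If $\kappa<1$, this is an instance of \eqref{eq:fb}, with $P=\diag(\Id/\tau,\Id/\sigma-\tau LL^*)$ \cite{con23}. If $\kappa>1$, this operator is indefinite and Theorem~\ref{thm:main} does not apply. However, the primal update is affine, and this lets us write down a suitable metric explicitly.

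\begin{theorem}[Loris--Verhoeven algorithm \eqref{eq:lv}, quadratic case]\label{thm:lv}
Let $\delta\in(0,2]$ and consider the conditions
\begin{equation}\label{eq:lvc}
\delta\tau\beta\le2\qquad\text{and}\qquad\delta(4-\delta)\kappa\le4 .
\end{equation}
\begin{itemize}
\item[\rm(i)] Suppose that \eqref{eq:lvc} holds. If both $\delta<1$ and $\kappa>1$, suppose also that $(2-\delta)\tau\beta\le2$. Then, for every $z^{(0)}$ and every $\delta$-admissible $(\rho^{(i)})_{i\in\mathbb N}$, the sequence $(z^\hf)_{i\in\mathbb N}$ converges weakly to a primal-dual solution. So does $(z^{(i)})_{i\in\mathbb N}$ if $\sup_i\rho^{(i)}<2$ or $\max\{\tau\beta,\kappa\}<1$.
\item[\rm(ii)] If \eqref{eq:lvc} fails, there is a problem with $\X=\mathbb R^2$, $\U=\mathbb R$, and the same $\beta$ and $\|L\|$, for which both sequences diverge, for some constant $\rho\in(0,\delta)$ and some $z^{(0)}$.
\end{itemize}
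\end{theorem}

\begin{proof}
Set $H=\tau Q$ and $K=\sqrt{\sigma\tau}L$, and multiply the dual variable by $\sqrt{\tau/\sigma}$, keeping its name. The algorithm is then \eqref{eq:km} with $T:(x,u)\mapsto(x',u')$ given by
\[
u'=J_D\big((\Id-KK^*)u+K(x-Hx-\tau c)\big),\qquad x'=x-Hx-\tau c-K^*u',
\]
where $D=\sqrt{\sigma\tau}\,(\partial g^*)(\sqrt{\sigma/\tau}\,\cdot)$ is maximally monotone. Define
\[
A:(x,u)\mapsto(Hx+\tau c+K^*u,\ Du-Kx),\qquad B=\diag(\Id-H,\ \Id-KK^*).
\]
Then $A$ is maximally monotone, its zeros are the rescaled primal-dual solutions and are fixed by $T$, and $B(z-Tz)\in A(Tz)$. Moreover, $Tz$ is a Lipschitz continuous function of $Bz$, and $B$ is invertible if $\max\{\tau\beta,\kappa\}<1$.

(i) By Lemma~\ref{lem:km}, it suffices to find a self-adjoint positive $W=\diag(W_1,W_2)$ satisfying (a) and $\|Bz\|\le\ell_1\|z\|_W$. Set $r=\delta/2$ and $s=1-r$. In the following, $(x,u)$ denotes the difference of two points and $(x',u')$ the difference of their images under $T$. Set $p=x-x'$, $e=u-u'$, and $q=K^*e$. We have $K^*u'=p-Hx$, and the monotonicity of $D$ gives
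\[
m:=\ip{(\Id-KK^*)e}{u'}+\ip{x-p}{p-Hx}\ge0 .
\]
Condition (a) means that
\[
\Delta:=\frac{\|(x,u)\|_W^2-\|(x,u)-\delta(p,e)\|_W^2}{2\delta}=\ip{W_1(x-rp)}{p}+\ip{W_2e}{u'}+s\|e\|_{W_2}^2
\]
is nonnegative. So, it is enough to show that $\Delta\ge m$. By \eqref{eq:lvc}, $\Id-rH$ and $R=\Id-(1-s^2)KK^*$ are positive.

\emph{Case 1: $s\tau\beta\le1$.} This includes every $\delta\ge1$, since then $s\le r$. Take
\[
W_1=\Id-H+2rsH^2,\qquad W_2=R+s^2KK^* .
\]
If $\delta=2$, then $W=B$ is positive. If $\delta<2$, then $W$ is strongly positive: the polynomial $1-t+2rst^2=(1-rt)(1-st)+rst^2$ is positive on $[0,\tau\beta]$, and $W_2-s^2\Id=(1-s^2)R+s^4KK^*$. In both situations, $\|Bz\|\le\ell_1\|z\|_W$ for some $\ell_1$. Since $\Id-KK^*=R-s^2KK^*$,
\begin{align*}
\Delta-m-s\|e\|_R^2&=\ip{W_1(x-rp)}{p}+\ip{2s^2q-x+p}{p-Hx}+s^3\|q\|^2\\
&=\big\|x-(\Id-rsH)p-s^2q\big\|_H^2+s\big\|(\Id-rH)p+sq\big\|_{\Id-sH}^2+rs\|p\|_{H(\Id-rH)}^2 .
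\end{align*}
Indeed, using $r+s=1$, both expressions expand to
\[
\ip{Hx}{x}-2\ip{H(\Id-rsH)x}{p}-2s^2\ip{Hx}{q}+\ip{(s\Id+rH-2r^2sH^2)p}{p}+2s^2\ip{p}{q}+s^3\|q\|^2 .
\]
Hence, $\Delta\ge m$.

\emph{Case 2: $s\tau\beta>1$.} Then $\delta<1$ and, by assumption, $\kappa\le1$. Take $W_1=\Id+(1-\delta)H$ and $W_2=\Id-KK^*$. Again, $\|Bz\|\le\ell_1\|z\|_W$ for some $\ell_1$, and
\[
\Delta-m=s\|e\|_{W_2}^2+\|x-rp\|_H^2+s\|p\|_{\Id-rH}^2\ge0 .
\]

(ii) Choose $\rho\in(0,\delta)$ such that $\rho\tau\beta>2$ or $\rho(4-\rho)\kappa>4$. Take $h(x)=\beta x_2^2/2$, $Lx=\|L\|x_1$, and $g=\imath_{\{0\}}$, so that $D=0$ and $T$ is linear. It multiplies $x_2$ by $1-\tau\beta$ and acts on $(x_1,u)$ by the matrix
\[
\begin{pmatrix}1-\kappa&\sqrt\kappa\,(\kappa-1)\\ \sqrt\kappa&1-\kappa\end{pmatrix}.
\]
If $\rho\tau\beta>2$, set $\lambda=1-\tau\beta$. Otherwise, $\kappa>1$ and $\rho/2>1-\sqrt{1-1/\kappa}=1/(1-\lambda)$, where $\lambda=1-\kappa-\sqrt{\kappa(\kappa-1)}$. In both cases, $\lambda$ is a nonzero eigenvalue of $T$ with $1-\rho(1-\lambda)<-1$. Both sequences diverge if $z^{(0)}$ is a corresponding eigenvector.
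\end{proof}

Replacing $R-s^2KK^*$ by $R+s^2KK^*$ in the dual metric is a device used by Li and Yan \cite{li21} for the unrelaxed algorithm. Here, it is combined with a primal metric that depends on $Q$.

Thus, the optimal relaxation bound is
\[
\delta^\star=\min\bigg\{\frac{2}{\max\{1,\tau\beta\}},\ 2-2\sqrt{1-\frac1{\max\{1,\kappa\}}}\bigg\}
\]
whenever $\delta^\star\ge1$, or $\tau\beta\le1$, or $\kappa\le1$. This covers every choice of stepsizes for which overrelaxation can be guaranteed. We have $\delta^\star=2$ exactly under the conditions $\tau\beta\le1$, $\kappa\le1$ of \cite[Theorem 4.3]{con23}, and $\delta^\star>1$ exactly under the conditions $\tau\beta<2$, $\kappa<4/3$ of \cite{li21}. For instance, $\tau\beta=4/3$ and $\kappa=16/15$ allow every constant $\rho\in(0,3/2)$.

We do not determine the exact bound in the remaining, underrelaxed, regime where $\delta^\star<1$, $\kappa>1$, and $(2-\delta^\star)\tau\beta>2$. Some additional condition is needed there. For $\X=\U=\mathbb R$, $c=0$, $D=0$, $\tau\beta=5$, and $\kappa=2$, the trace of $T$ is $(2-\tau\beta)(1-\kappa)=3$. So, $T$ has an eigenvalue with real part larger than $1$, and the iteration is unstable for every $\rho>0$.

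\subsection{The Primal-Dual Fixed-Point (PDFP) algorithm}

The PDFP algorithm of Chen, Huang, and Zhang \cite{che16} extends \eqref{eq:lv} to the minimization of $f+g\circ L+h$, where $f\in\Gamma_0(\X)$ and $h$ is any convex function with $\beta$-Lipschitz continuous gradient:
\begin{align}
&\,\mbox{\textbf{PDFP iteration}: for }i=0,1,\ldots,\notag\\[-1mm]
&\left\lfloor\begin{array}{l}
\tilde x^{(i)}=\prox_{\tau f}\big(x^{(i)}-\tau\nabla h(x^{(i)})-\tau L^*u^{(i)}\big)\\
u^\hf=\prox_{\sigma g^*}\big(u^{(i)}+\sigma L\tilde x^{(i)}\big)\\
x^\hf=\prox_{\tau f}\big(x^{(i)}-\tau\nabla h(x^{(i)})-\tau L^*u^\hf\big)\\
z^{(i+1)}=z^{(i)}+\rho^{(i)}(z^\hf-z^{(i)}).
\end{array}\right.\label{eq:pdfp}
\end{align}
Suppose that $\tau\beta<2$ and $\kappa<1$. Condat et al.\ proved convergence with $\delta=2-\tau\beta/2$ when $\prox_f$ is affine \cite[Theorem 4.4]{con23}, and they asked whether the same relaxation is possible for every $f$. It is not, even on the real line.

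\begin{proposition}[PDFP algorithm \eqref{eq:pdfp}, a cycle]
Let $\X=\U=\mathbb R$, $f=\imath_{[-1,1]}$, $g=\imath_{\{0\}}$, $h=0$, $L=\Id$, and $\tau=1$. Let $\sigma\in(0,1)$ and $\rho^{(i)}=\rho\in(0,2)$ be such that $\sigma\rho^2\ge2$. Then the iteration \eqref{eq:pdfp} has an orbit of period $4$, although $(0,0)$ is a primal-dual solution.
\end{proposition}

\begin{proof}
Here, $\prox_f$ is the projection onto $[-1,1]$ and $\prox_{\sigma g^*}=\Id$. Start from $z^{(0)}=(\sigma\rho(2-\rho)/2,\,-\sigma\rho)$. Since $x^{(0)}-u^{(0)}=\sigma\rho(4-\rho)/2\ge\sigma\rho^2/2\ge1$, we have $\tilde x^{(0)}=1$ and $u^{(\frac12)}=\sigma(1-\rho)$. The number $x^{(0)}-u^{(\frac12)}=\sigma(1-(2-\rho)^2/2)$ lies in $[-1,1]$, so it equals $x^{(\frac12)}$, and $z^{(1)}=(\sigma\rho^2/2,\,0)$. Next, $\tilde x^{(1)}=1$, $u^{(\frac32)}=\sigma$, and $x^{(\frac32)}=\sigma(\rho^2/2-1)$, which gives $z^{(2)}=-z^{(0)}$. The iteration map is odd, so $z^{(4)}=z^{(0)}\ne z^{(2)}$.
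\end{proof}

For instance, $\sigma=8/9$ and $\rho=3/2$ give the cycle $(\frac13,-\frac43)$, $(1,0)$, $(-\frac13,\frac43)$, $(-1,0)$. Since $h=0$, we can take $\beta=1/2$, and then $\rho<2-\tau\beta/2=7/4$.

\section{The Condat--V\~u Algorithm}\label{sec:cv}

Finally, we consider the minimization of $f+g\circ L+h$ with $h$ quadratic again. We assume that there is a primal-dual solution, now meaning that $u\in\partial g(Lx)$ and $0\in\partial f(x)+\nabla h(x)+L^*u$. The algorithm of \cite{con13,vu13} is:
\begin{align}
&\,\mbox{\textbf{Condat--V\~u iteration}: for }i=0,1,\ldots,\notag\\[-1mm]
&\left\lfloor\begin{array}{l}
x^\hf=\prox_{\tau f}\big(x^{(i)}-\tau\nabla h(x^{(i)})-\tau L^*u^{(i)}\big)\\
u^\hf=\prox_{\sigma g^*}\big(u^{(i)}+\sigma L(2x^\hf-x^{(i)})\big)\\
z^{(i+1)}=z^{(i)}+\rho^{(i)}(z^\hf-z^{(i)}).
\end{array}\right.\label{eq:cv}
\end{align}

\begin{theorem}[Condat--V\~u algorithm \eqref{eq:cv}, quadratic case]
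Let $\tau>0$, $\sigma>0$, and $\delta\in(0,2]$ satisfy $\sigma\tau\|L\|^2<1$ and $\tau\|\sigma L^*L+\frac\delta2Q\|\le1$. For every $z^{(0)}$ and every $\delta$-admissible $(\rho^{(i)})_{i\in\mathbb N}$, the sequence $(z^\hf)_{i\in\mathbb N}$ converges weakly to a primal-dual solution. So does $(z^{(i)})_{i\in\mathbb N}$ if $\sup_i\rho^{(i)}<2$.
\end{theorem}

\begin{proof}
The iteration is \eqref{eq:fb} with $M(x,u)=(\partial f(x)+L^*u,\ \partial g^*(u)-Lx)$, $C(x,u)=(Qx+c,0)$, and the strongly positive operator
\[
P=\begin{pmatrix}\Id/\tau&-L^*\\-L&\Id/\sigma\end{pmatrix}.
\]
The operator $B=P-\diag(Q,0)$ is self-adjoint, so \eqref{eq:crit} reduces to the positivity of $P-\frac\delta2\diag(Q,0)$. By taking the Schur complement, this is the same as $\tau\|\sigma L^*L+\frac\delta2Q\|\le1$. We conclude with Theorem~\ref{thm:main}(i).
\end{proof}

For $\delta=2$, these are the conditions of \cite[Theorem 7.2]{con23}. With $t=\beta/(1/\tau-\sigma\|L\|^2)$, one can always take $\delta=\min\{2,2/t\}$, instead of $2-t/2$ in \cite[Theorem 7.1]{con23}. We do not claim optimality here, since $M$ has a particular structure.

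\section{Conclusion}

For an affine forward operator, the relaxation range of forward-backward splitting is governed by the numerical range, through the nested ellipses $E_\delta$. The classical cocoercivity bound corresponds to a disk inside such an ellipse, and the result of Condat et al.\ to the segment $E_2$. Choosing the metric according to the relaxation bound also yields the exact overrelaxation range of the Loris--Verhoeven algorithm with a quadratic smooth term. Two questions are not settled here: the underrelaxed regime of this algorithm when both $\tau\beta$ and $\kappa$ are large, and the exact relaxation bound of the PDFP algorithm.

\end{document}
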